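# Exact High-Dimensional Asymptotics of Wasserstein Interpolation Experts for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares experts built along the Wasserstein geodesic between source and target moments are used when the number of target samples is comparable to the dimension. In this regime the empirical transport map is inconsistent. We determine its asymptotics for centered Gaussian data.

Our main result is the explicit limiting spectral law of the map between two isotropic samples. The source sample must exceed the dimension by a constant factor, and the target sample may have any proportional size. For equal sample sizes the density is expressed in radicals and the spectral edges are found exactly. The law gives explicit risk formulas for unregularized experts whose transport cost is carried by the features.

For arbitrary well-conditioned covariances, with a target sample exceeding the dimension by a constant factor, we derive an operator-valued Marchenko–Pastur equation that determines the loss of the robustified interpolation experts. Finally, we show that extrapolating the feature-transport experts never helps when the target features are isotropic, and can beat every interpolating expert of that family otherwise.

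## 1. Introduction

A learner with many source samples and few target samples must decide how to blend them. Taskesen et al. (2021) proposed to move along the Wasserstein geodesic between the two empirical moment matrices and to fit a robust least squares expert at each point. Their experiments use as many target samples as features, and there these experts beat convex combinations of predictors and Kullback–Leibler (KL) barycenters. That work gives no risk analysis, and it closes by asking about extrapolation.

For pooling and averaging, such questions are answered by the Marchenko–Pastur and Wachter laws. The Wasserstein geodesic is governed instead by the transport map

$$L=S^{-1/2}\big(S^{1/2}\widehat\Sigma S^{1/2}\big)^{1/2}S^{-1/2}\tag{1}$$

between the source matrix $S$ and the target matrix $\widehat\Sigma$. This matrix is not a rational function of the data, and its spectrum is not determined by those of $S\widehat\Sigma$ and $S^{-1}\widehat\Sigma$. To our knowledge its limiting spectrum has not been computed, even when both populations are standard Gaussian.

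**Contributions.** All results concern centered Gaussian data.

- We find the limiting spectral law of $L$ for two isotropic samples of proportional size. The source matrix must be well conditioned, and the target matrix may be singular (Theorem 3.2). For equal sample sizes $N$ and $d/N\to\gamma<1$, the spectrum fills exactly the interval $\{t>0:(1+t)^2/(4t)\le(1-\gamma)^{-1/2}\}$ (Theorem 3.3).
- In the same model we compute the risk of the unregularized feature-transport experts (Theorem 4.1). With equal sample sizes and noise variance $\sigma^2$, the midpoint expert has variance $2\sigma^2[(1-\gamma)^{-1/4}-1]$. Averaging the two predictors gives $\sigma^2\gamma/(2-2\gamma)$.
- For arbitrary well-conditioned covariances and a target aspect ratio bounded below one, we characterize the loss of the original Wasserstein "Interpolate, then Robustify" experts (Theorem 5.1 and Corollary 5.2).
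- For feature-transport experts we give one condition that rules out any gain from extrapolation and one that guarantees a gain (Proposition 6.1).

Section 2 defines the experts. Section 3 derives the spectral law, and Section 4 applies it. Section 5 treats general covariances, and Section 6 treats extrapolation.

**Literature Review.** Flamary et al. (2019) give concentration bounds for the map (1) and apply them to domain adaptation. Tiomoko and Couillet (2019) estimate the Wasserstein *distance* in proportional dimension. That problem needs only the spectrum of the product $S\widehat\Sigma$, which is known (Müller, 2002). Wachter (1980) treats the ratio of two Wishart matrices, and Lodhia (2021) their harmonic mean.

Exact risks are known for averaged predictors (Dobriban and Sheng, 2021) and for pooled data (Yang et al., 2025). Minimax results for transfer and for Wasserstein-robust regression appear in Zhang et al. (2022) and Nietert and Kuhn (2026). Nguyen and Uribe (2026) study Bures–Wasserstein extrapolation as an optimization problem.

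Our main proof uses loop equations, in the spirit of Brézin and Gross (1980). It leads to an equation of the type satisfied by the $H$-function of Chandrasekhar (1960), which we solve by the classical Wiener–Hopf method. The new step is a deformation of the data and a test function for which the loop equations close. Section 5 follows the linearization method of free probability (Belinschi et al., 2017). It also uses the exactness of midpoint layers, known from absorbing boundary conditions (Guddati and Lim, 2006).

**Notation.** $A^+$ is the pseudo-inverse, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm. Scalars added to matrices stand for multiples of the identity. The Appendix contains the proofs.

## 2. Problem Statement and Background

In domain $k\in\{\mathrm S,\mathrm T\}$ we observe $N_k$ independent samples of $(X,Y)\in\mathbb R^p$, where $p=d+1$ and

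$$Y=\beta_k^\top X+\sigma_k\varepsilon .\tag{2}$$

Here $X$ is a nondegenerate centered Gaussian vector, $\varepsilon$ is an independent standard Gaussian, and $\sigma_k>0$. The means are known to be zero, so we work with second-moment matrices. Write $X_k\in\mathbb R^{N_k\times d}$ for the designs, $\widehat\beta_k$ for the minimum-norm least squares predictors, and $\delta=\beta_{\rm S}-\beta_{\rm T}$. Throughout, $N_{\rm S}>d$.

For $S\succ0$ and $\widehat\Sigma\succeq0$, the matrix (1) is the unique positive semidefinite solution of $LSL=\widehat\Sigma$. It is the optimal transport map between the corresponding Gaussians. The geodesic is

$$M_\lambda=\big(\lambda+(1-\lambda)L\big)\,S\,\big(\lambda+(1-\lambda)L\big).$$

**"Interpolate, then Robustify" (IR) Experts.** Let $S$ and $\widehat\Sigma$ be the empirical joint matrices of $(X,Y)$. The IR-Wasserstein expert of radius $\rho$ minimizes $\|M_\lambda^{1/2}w\|+\sqrt\rho\,\|w\|$ over $w=(-\beta,1)$ (Taskesen et al., 2021, Proposition 4.4). For $\lambda\in(0,1)$, the first-order condition shows that it equals

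$$w_{\lambda,\eta}=\frac{(M_\lambda+\eta)^{-1}e}{e^\top(M_\lambda+\eta)^{-1}e}\tag{3}$$

for some $\eta\in[0,\sqrt{\rho\|M_\lambda\|}]$, where $e$ is the last basis vector.

**Feature-Transport Experts.** The IR experts depend on the weight that the transport cost gives to the response. When this weight vanishes, the features determine the matching and the labels are carried along.

**Proposition 2.1 (Feature transport).** *Use the cost $\|x-x'\|^2+\theta|y-y'|^2$ and $\rho=0$. Let $L$ be the map (1) between the empirical feature matrices, and suppose $\lambda+(1-\lambda)L$ is invertible. As $\theta\downarrow0$, the expert converges almost surely to*

$$\beta_\lambda=\big(\lambda+(1-\lambda)L\big)^{-1}\big(\lambda\widehat\beta_{\rm S}+(1-\lambda)L\widehat\beta_{\rm T}\big).\tag{4}$$

Let $\Sigma_X$ be the target feature covariance, and put $A_\lambda=\lambda+(1-\lambda)L$. The range of $L$ is the row space of $X_{\rm T}$, so $L\widehat\beta_{\rm T}$ has mean $L\beta_{\rm T}$ given the designs. The conditional excess target risk of (4) is therefore

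$$\mathcal R(\lambda)=\operatorname{Tr}\Big[A_\lambda^{-1}\Sigma_XA_\lambda^{-1}\big(\lambda^2C_{\rm S}+(1-\lambda)^2C_{\rm T}\big)\Big],\tag{5}$$

where $C_{\rm S}=\delta\delta^\top+\sigma_{\rm S}^2(X_{\rm S}^\top X_{\rm S})^{-1}$ and $C_{\rm T}=\sigma_{\rm T}^2L(X_{\rm T}^\top X_{\rm T})^+L$.

**Convex Combination Experts.** These are the predictors $\lambda\widehat\beta_{\rm S}+(1-\lambda)\widehat\beta_{\rm T}$. They include the KL barycenter experts of radius zero whenever those exist. Indeed, that barycenter averages precision matrices, and a least squares predictor is the normalized last column of a precision matrix.

## 3. Spectrum of the Empirical Transport Map

Sections 3 and 4 use the following model.

**Isotropic model.** The features are $\mathcal N(0,I_d)$ in both domains. As $d\to\infty$,
$$N_{\rm S}/d\to\alpha_{\rm S}>1,\qquad N_{\rm T}/d\to\alpha_{\rm T}\in(0,\alpha_{\rm S}].$$
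The noise levels are fixed, the $\beta_k$ are deterministic and bounded, and $\|\delta\|^2\to B$.

Put $W_k=X_k^\top X_k/d$, and let $T\succeq0$ solve $TW_{\rm S}T=W_{\rm T}$. The feature map is then $L=\sqrt{N_{\rm S}/N_{\rm T}}\,T$. The spectrum for $\alpha_{\rm T}>\alpha_{\rm S}$ follows by exchanging the domains, which inverts $T$.

### 3.1. Arbitrary Sample Sizes

Set $\Delta=\alpha_{\rm S}-\alpha_{\rm T}$. For $s>0$, let $m=m(s)$ be the unique root in $(0,\min\{1,\alpha_{\rm T}\})$ of

$$s^2m=(1-m)(\alpha_{\rm S}-m)(\alpha_{\rm T}-m).\tag{6}$$

For $z>0$ define

$$q(s)=\frac2\pi\int_0^\infty\frac{m(u)-m(s)}{s^2-u^2}\,du,$$

$$\Phi_z(s)=\Big(z+\frac1z+q(s)\Big)^2-4+\frac{(\Delta+1-m)^2-4(\alpha_{\rm S}-m)(1-m)}{s^2}.\tag{7}$$

Let $\tau$ denote the almost sure limit of $d^{-1}\operatorname{Tr}$. The key is to pair the resolvent of $T$ with that of $W_{\rm S}T$, whose square $W_{\rm S}W_{\rm T}$ has a known spectrum. Define

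$$H_z(x)=\frac1z-z+\frac\Delta x+\tau\Big[(W_{\rm S}T+x)^{-1}(T-z)(T+z)^{-1}\Big].$$

**Proposition 3.1 (Factorization).** *In the isotropic model, $H_z(is)H_z(-is)=\Phi_z(s)$ for all $s,z>0$.*

The right side is explicit, and $H_z$ is analytic in the right half-plane. Hence $H_z$ is determined once its zeros there are known.

For $x>0$, let $m_+(x)$ be the unique root above $\alpha_{\rm S}$ of $x^2m=(m-1)(m-\alpha_{\rm S})(m-\alpha_{\rm T})$. If $\Delta>0$ and $z>1$, let $x_z>0$ solve

$$z+\frac1z=\frac{2m_+(x)-\alpha_{\rm S}-\alpha_{\rm T}}{x}-\frac2\pi\int_0^\infty\frac{1-m(s)}{s^2+x^2}\,ds .\tag{8}$$

We prove that this solution exists and is unique. In all other cases set $x_z=0$.

**Theorem 3.2 (Spectral law).** *In the isotropic model, the empirical spectral distribution of $T$ converges almost surely to a compactly supported law $\mu$. For $z>0$, $z\ne1$, its Stieltjes transform $g(z)=\int(t+z)^{-1}\mu(dt)$ is*

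$$g(z)=\frac1{2z}\left[1+\Delta+\Big(z-\frac1z\Big)\left(\frac1\pi\int_0^\infty\log\frac{\Phi_z(s)}{(z-1/z)^2}\,ds-2x_z\right)\right].\tag{9}$$

*The same limit holds for the equally normalized map between the joint matrices of $(X,Y)$.*

### 3.2. Equal Sample Sizes

When $\alpha_{\rm S}=\alpha_{\rm T}=\alpha$, write $\gamma=1/\alpha$ and $c=(1-\gamma)^{-1/4}$.

**Theorem 3.3 (Density and edges).** *In the isotropic model with $\alpha_{\rm S}=\alpha_{\rm T}$, the law $\mu$ is invariant under $t\mapsto1/t$. The variable $u=(1+t)^2/(4t)$ has density*

$$\frac{4\omega}{\pi}\sqrt{\frac{\omega-\alpha+1}{\alpha-\omega}}\quad\text{on }(1,c^2),\qquad \omega=\frac{2\alpha+1+\sqrt{8\alpha+1+16\alpha(\alpha-1)u^2}}{2(4u^2-1)} .$$

*The extreme eigenvalues of $T$ converge almost surely to $t_\pm=\big(c\pm\sqrt{c^2-1}\big)^2$.*

This also determines how far the feature geodesic can be extended. The interval of $\lambda$ on which $\lambda+(1-\lambda)L\succ0$ converges to

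$$|2\lambda-1|<\big(1-\sqrt{1-\gamma}\big)^{-1/2}.$$

## 4. Feature-Transport Experts

Put $\nu_0=\max\{1-\alpha_{\rm T},0\}$ and $\Delta_0=\Delta-\nu_0$. Note that $\Delta_0>0$ whenever $\Delta>0$.

**Theorem 4.1 (Exact risk).** *In the isotropic model, fix $\lambda\in(0,1)$ and put $z=\frac{\lambda}{1-\lambda}\sqrt{\alpha_{\rm T}/\alpha_{\rm S}}$. Almost surely,*

$$\mathcal R(\lambda)\to\mathcal R_\infty(\lambda)=-Bz^2g'(z)+\sigma_{\rm S}^2z^2v_{\rm S}(z)+\sigma_{\rm T}^2v_{\rm T}(z).$$

*If $\Delta>0$, then, with values at $z=1$ given by continuity,*

$$v_{\rm T}=\Delta_0\left[\frac{z^{-2}-1}{\pi}\int_0^\infty\frac{z+1/z+q(s)}{s^2\Phi_z(s)}\,ds+\mathbf 1_{z>1}\frac{d}{dz}\frac1{x_z}\right]-\frac{1+z^{-2}}2,\qquad v_{\rm S}=\frac{\Delta v_{\rm T}+\nu_0z^{-2}}{\Delta_0}.$$

*If $\Delta=0$, then*

$$v_{\rm S}=v_{\rm T}=\frac1{2z^2}\left[\frac{(1+z)\big((1-z)^2+2c^2z\big)}{\sqrt{(1-z)^2+4c^2z}}-1-z^2\right].$$

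**Corollary 4.2 (Midpoint expert).** *If $\alpha_{\rm S}=\alpha_{\rm T}=\alpha$, then*

$$\mathcal R_\infty(\tfrac12)=B\left[\tfrac14\sqrt{8\alpha^2+20\alpha-1+8\sqrt{\alpha(\alpha-1)^3}}-\alpha\right]+(\sigma_{\rm S}^2+\sigma_{\rm T}^2)\Big[(1-\gamma)^{-1/4}-1\Big].$$

As $\gamma\uparrow1$, the variance diverges with exponent $1/4$, against exponent $1$ for the average of the two predictors.

For a concrete comparison take $\alpha=2$ and $B=\sigma_{\rm S}=\sigma_{\rm T}=1$. The midpoint has excess risk $0.647$. Unweighted pooling has $2/3$ (Yang et al., 2025), the plain average has $3/4$, and target least squares has $1$.

The next result concerns the target sample size used by Taskesen et al. (2021).

**Corollary 4.3 (As many target samples as features).** *In the isotropic model with $N_{\rm T}=d$, the least conditional risk among convex combinations converges to the source-only risk $B+\sigma_{\rm S}^2/(\alpha_{\rm S}-1)$. The value $\inf_\lambda\mathcal R_\infty(\lambda)$ is strictly smaller. It is $O(\sqrt B)$ as $B\to\infty$ with the other parameters fixed.*

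## 5. "Interpolate, then Robustify" Experts

We now allow arbitrary covariances, a response of full weight, and robustification.

**General model.** Fix $C\ge1$ and $\gamma<1$. For each $p$, let $S$ and $\Sigma$ be deterministic symmetric matrices with eigenvalues in $[1/C,C]$. Let $\widehat\Sigma$ be the second-moment matrix of $N\ge p/\gamma$ samples from $\mathcal N(0,\Sigma)$, and let $L$ be given by (1). A well-conditioned empirical source matrix is covered by conditioning on it.

Fix $k\ge1$. On $\mathfrak h=\mathbb C^k\otimes\ell^2(\mathbb N_0)$ define the difference and averaging operators
$$(Dv)_j=v_j-v_{j+1},\qquad (Av)_j=(v_j+v_{j+1})/2 .$$
Let $J$ embed $\mathbb C^{kp}$ at site $0$ of $\mathfrak h\otimes\mathbb C^p$, and let $\operatorname{Tr}_p$ be the partial trace over $\mathbb C^p$. For a Hermitian $kp\times kp$ matrix $Z\succ0$, consider the following equation for an operator $Q$ on $\mathfrak h$:

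$$\begin{aligned}\mathbf H(Q)&=JZJ^*+D^*D\otimes S^{-1}+A^*Q^{-1}A\otimes\Sigma,\\ Q&=I+N^{-1}\operatorname{Tr}_p\big[(A\otimes\Sigma^{1/2})\,\mathbf H(Q)^{-1}(A^*\otimes\Sigma^{1/2})\big].\end{aligned}\tag{10}$$

**Theorem 5.1 (Deterministic equivalent).** *In the general model, (10) has a unique bounded solution $Q\succeq I$, and iteration from $I$ converges to it geometrically. Put $\mathcal G(Z)=J^*\mathbf H(Q)^{-1}J$. Suppose $Z$ is deterministic with eigenvalues bounded away from $0$ and $\infty$. Then for deterministic unit vectors $u,v$,*

$$u^*\big[(I_k\otimes L+Z)^{-1}-\mathcal G(Z)\big]v\to0\quad\text{in probability as }p\to\infty .$$

**Corollary 5.2 (IR-Wasserstein experts).** *In the general model, fix $\lambda\in(0,1)$ and put $z=\lambda/(1-\lambda)$, $a=z/(4C)$ and $a'=a(1-\lambda)^2$. For $k=2$, the map $\mathcal G$ extends holomorphically to all complex $Z$ with $\|Z-z\|<z/2$. The function*

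$$f(\eta,b)=\frac1{a'}\,e^\top\left[\mathcal G\begin{pmatrix}z&-aS^{-1}\\(\eta+b\Sigma)/a'&z\end{pmatrix}\right]_{12}e$$

*continues analytically from the origin to a neighborhood of $[0,\infty)\times\{0\}$. The target loss of the expert (3) satisfies*

$$w_{\lambda,\eta}^\top\Sigma\,w_{\lambda,\eta}-\partial_b(1/f)(\eta,0)\to0$$

*in probability, uniformly for $\eta$ in compact subsets of $[0,\infty)$.*

The uniformity covers the data-dependent $\eta$ produced by any bounded radius $\rho$.

## 6. Extrapolating Experts

Formula (4) is meaningful for $\lambda\notin[0,1]$ whenever $A_\lambda$ is invertible. The next result holds at every sample size, conditionally on the designs.

**Proposition 6.1 (Extrapolation).**

1. *Suppose $\Sigma_X$ is a multiple of the identity, with an arbitrary source covariance. Then $\mathcal R(\lambda)\ge\mathcal R(\lambda')$, where $\lambda'=|\lambda|/(|\lambda|+|1-\lambda|)\in[0,1]$.*
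2. *Suppose $N_{\rm T}\ge d$ and $\operatorname{Tr}(\Sigma_XLC_{\rm S})<0$. Then for all sufficiently large $\sigma_{\rm T}$, some $\lambda>1$ has smaller risk than every $\lambda\in[0,1]$.*

The second case does occur. Take $\Sigma_X=\operatorname{diag}(1,16)$ and $\delta=(4,-1)$. Let the source covariance be $L_0^{-1}\Sigma_XL_0^{-1}$ with $L_0=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. As both samples grow, the trace converges to $\delta^\top\Sigma_XL_0\delta=-2$.

**Concluding Remarks.** The empirical transport map between isotropic samples is exactly solvable. Within that model, Wasserstein interpolation extracts information from $d$ target samples when convex combinations extract none.

The closed-form risks require isotropic features, a feature-only cost and zero radius. Outside this setting our characterization is the implicit equation (10), which needs more target samples than dimensions. We do not treat the "Surround, then Intersect" experts of Taskesen et al. (2021).

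## A. Appendix

### A.1. Proof of Section 2

**Proof of Proposition 2.1.** For each $\theta$, the interpolated matrix is the second moment of $\lambda(X,Y)+(1-\lambda)(X',Y')$. Here $(X,Y)$ and $(X',Y')$ are optimally coupled Gaussians with the empirical source and target moments. The covariances of these couplings lie in a compact set. Every limit point as $\theta\downarrow0$ is optimal for the feature cost, so it satisfies $X'=LX$.

The residual $Y-\widehat\beta_{\rm S}^\top X$ is uncorrelated with $X$. So is $Y'-\widehat\beta_{\rm T}^\top X'$. Indeed, it vanishes if $N_{\rm T}\le d$. Otherwise it is uncorrelated with $X'$, and $L$ is invertible.

The interpolated features are $A_\lambda X$. The interpolated response is $(\lambda\widehat\beta_{\rm S}+(1-\lambda)L\widehat\beta_{\rm T})^\top X$ plus a term uncorrelated with $X$. Every limit point therefore has the regression vector (4). ∎

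### A.2. Proofs of Section 3

We use three published facts.

- **(F1)** Almost surely $\|W_k\|\to(\sqrt{\alpha_k}+1)^2$, and $\lambda_{\min}(W_k)\to(\sqrt{\alpha_k}-1)^2$ if $\alpha_k>1$ (Bai and Yin, 1993). Each fixed moment of $\|W_k\|$ and of $\|W_{\rm S}^{-1}\|$ is bounded for large $d$ (Chen and Dongarra, 2005).
- **(F2)** Normalized traces of polynomials in independent Wishart matrices converge almost surely to constants that depend only on the aspect ratios. This is asymptotic freeness (see Mingo and Speicher, 2017).
- **(F3)** Norms of polynomials in independent GOE matrices converge almost surely to the corresponding norms for free semicircular elements (Schultz, 2005).

On the spectral ranges in (F1), square roots and the inverses used below are uniform limits of polynomials. Thus all normalized traces in this subsection converge to constants, almost surely and in every $L^r$. This gives the existence of $\mu$. Bounded finite-rank perturbations do not change the limits of polynomial traces, which proves the last sentence of Theorem 3.2.

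Write
$$P=W_{\rm S}T,\qquad R_x=(P+x)^{-1},\qquad G=(T+z)^{-1},\qquad Y=T^{1/2}W_{\rm S}T^{1/2}.$$
Then $W_{\rm T}=TP$ and $P^2=W_{\rm S}W_{\rm T}$. The matrix $P$ is conjugate by $W_{\rm S}^{1/2}$ to a positive semidefinite matrix, so $\|R_x\|$ is controlled by (F1).

If $T$ is invertible, then $P=T^{-1/2}YT^{1/2}$. Hence $P$ may be replaced by the symmetric matrix $Y$ in the trace of any product of functions of $P$ and $T$. By continuity in $T$, this also holds for singular $T$.

Let $\nu$ be the limiting spectral law of $Y$, and put $r(x)=\tau(R_x)=\int(y+x)^{-1}\nu(dy)$.

**Integration by parts.** For $E\in\mathbb R^{d\times d}$, let $\partial_E$ denote the derivative at $\epsilon=0$ along $X_k\mapsto X_k(I+\epsilon E)^\top$. Differentiating the Gaussian change-of-variables formula gives

$$\mathbb E\,\partial_Ef=\mathbb E\big[f\,(d\operatorname{Tr}(EW_k)-N_k\operatorname{Tr}E)\big].$$

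Suppose a matrix function $F$ satisfies $\partial_EF=\sum_jU_jEV_j+\sum_jU'_jE^\top V'_j$. Take $f=F_{ab}$ and $E=e_ae_b^\top$, and sum over $a,b$. A term $UEV$ contributes $\operatorname{Tr}U\operatorname{Tr}V$. A term $U'E^\top V'$ contributes $\operatorname{Tr}(U'V'^\top)=O(d)$. Dividing by $d^2$ gives

$$\tau\big[F(W_k-\alpha_k)\big]=\sum_j\tau(U_j)\tau(V_j).\tag{A.1}$$

Taking $f=F_{ba}$ gives the same identity with $U'_j,V'_j$. All integrability requirements below follow from (F1).

**Lemma A.1 (Product law).** *For $s,x>0$,*

$$m(s)=\int\frac{y^2\,\nu(dy)}{y^2+s^2},\qquad q(s)=\int\frac{y\,\nu(dy)}{y^2+s^2},\qquad r(x)=\frac2\pi\int_0^\infty\frac{1-m(s)}{s^2+x^2}\,ds .$$

*Moreover $\nu(\{0\})=\nu_0$, and*

$$\tau\big[(P^2+s^2)^{-1}W_{\rm S}\big]=(\alpha_{\rm S}-m)(1-m)/s^2 .\tag{A.2}$$

*Proof.* Put $\Pi=(W_{\rm S}W_{\rm T}+s^2)^{-1}$, and define $m=\tau(W_{\rm S}W_{\rm T}\Pi)\in(0,1)$ for the moment. Then $\tau(\Pi)=(1-m)/s^2$.

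Identity (A.1) for the source, with $F=\Pi$, gives $\tau(\Pi W_{\rm S})=(\alpha_{\rm S}-m)\tau(\Pi)$. This is (A.2). The primed identity for the target, with $F=\Pi W_{\rm S}$, gives $m=(\alpha_{\rm T}-m)\tau(\Pi W_{\rm S})$. Hence $m<\alpha_{\rm T}$ and (6) holds. Letting $s\downarrow0$ gives the atom.

The formulas for $q$ and $r$ follow by integrating the elementary identities
$$\frac2\pi\int_0^\infty\frac{y^2\,du}{y^2+u^2}=y,\qquad \frac2\pi\int_0^\infty\frac{s^2\,ds}{(s^2+y^2)(s^2+x^2)}=\frac1{x+y}.\qquad∎$$

**Proof of Proposition 3.1.** *Step 1: a deformation that keeps $T$ explicit.* With $\Gamma=I+\epsilon E$, deform both samples so that
$$W_{\rm T}\mapsto\Gamma W_{\rm T}\Gamma^\top,\qquad W_{\rm S}\mapsto\Gamma^{-\top}W_{\rm S}\Gamma^{-1}.$$
By uniqueness of the positive semidefinite solution, $T\mapsto\Gamma T\Gamma^\top$ and $P\mapsto\Gamma^{-\top}P\Gamma^\top$. Thus
$$\partial_ET=ET+TE^\top,\qquad \partial_EP=PE^\top-E^\top P .$$
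The argument for (A.1) now gives

$$\tau\big[F(W_{\rm T}-W_{\rm S}+\Delta)\big]=\sum_j\tau(U_j)\tau(V_j).\tag{A.3}$$

Functions of $P$ produce only $E^\top$ terms, so they contribute nothing to the right side.

*Step 2: the test function.* Take $x=is$ and
$$F=R_xGR_{-x}+R_{-x}GR_x .$$
Put $a=\tau(R_xG)$, $k=\tau(R_xTG)=r-za$ and $w=\tau[(P^2-x^2)^{-1}W_{\rm S}]$. A bar denotes the substitution $x\mapsto-x$. The $E$ term of $\partial_EG$ is $-GETG$, so the right side of (A.3) is $-a\bar k-\bar ak$.

For the left side, suppose first that $T$ is invertible. Replacing $P$ by $Y$ and transposing shows that

$$\operatorname{Tr}(R_xGR_{-x}T^{\pm1})=\operatorname{Tr}(R_{-x}GR_xT^{\pm1}).\tag{A.4}$$

Now use $W_{\rm T}=TP$, $W_{\rm S}=PT^{-1}$ and $PR_{\pm x}=I\mp xR_{\pm x}$. The terms containing both $R_x$ and $R_{-x}$ cancel by (A.4). What remains is

$$\operatorname{Tr}(FW_{\rm T})=\operatorname{Tr}\big[(R_x+R_{-x})TG\big],$$

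$$\operatorname{Tr}(FW_{\rm S})=\operatorname{Tr}\big[(R_x+R_{-x})GT^{-1}\big]=\tfrac1z\operatorname{Tr}\big[2(P^2-x^2)^{-1}W_{\rm S}-(R_x+R_{-x})G\big].$$

The last step uses $GT^{-1}=(T^{-1}-G)/z$. The final expressions do not contain $T^{-1}$, so they hold for singular $T$ by continuity. Also $\tau(F)=(\bar a-a)/x$. Hence (A.3) reads

$$k+\bar k-\frac{2w-a-\bar a}{z}+\Delta\,\frac{\bar a-a}{x}=-a\bar k-\bar ak .$$

*Step 3: completing the product.* Put $\chi=1/z-z+\Delta/x+r$, so that $H_z=\chi-2za$. The last display is equivalent to
$$a\bar\chi+\bar a\chi-2za\bar a=2w/z-r-\bar r .$$
Therefore

$$H_z(x)H_z(-x)=\chi\bar\chi+2z(r+\bar r)-4w .\tag{A.5}$$

At $x=is$ we have $r=q-i(1-m)/s$, and $w$ is given by (A.2). Substituting these values yields (7). ∎

**Lemma A.2 (Zeros).** *Let $z\ne1$. If $\Delta>0$ and $z>1$, then $H_z$ has exactly one zero in $\operatorname{Re}x>0$. This zero is simple and is the unique positive solution of (8). In all other cases $H_z$ has no zero there.*

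*Proof.* Since $\|(T-z)G\|\le1$, there is a real function $h_z$ with $|h_z|\le1$ and

$$H_z(x)=\zeta+\frac\Delta x+\int\frac{h_z(y)}{x+y}\,\nu(dy),\qquad\zeta=\frac1z-z .$$

In particular $\Phi_z(s)=|H_z(is)|^2$. Put $\kappa=z+1/z$. Since $\Phi_1\ge0$,

$$\Phi_z(s)\ge\Phi_z(s)-\Phi_1(s)=(\kappa-2)(\kappa+2+2q(s))>0 .\tag{A.6}$$

Thus no zero lies on the imaginary axis.

*The case $\Delta=0$.* The law $\nu$ is supported away from $0$. So $H_z-\zeta$ is bounded on the closed half-plane uniformly in $z$, and there are no zeros when $|\zeta|$ is large. By (A.6), continued to $s=0$, and the argument principle, the number of zeros is constant on $z<1$ and on $z>1$. It is therefore zero.

*Counting zeros when $\Delta>0$.* We have $(T-z)G=2TG-I$. The matrix $TR_x=W_{\rm S}^{-1}PR_x$ stays bounded as $x\downarrow0$. Hence $h_z(0)\nu_0=-\nu_0$, and for $\operatorname{Re}x\ge0$,

$$\big|xH_z(x)-(\zeta x+\Delta_0)\big|\le\int_{y>0}\frac{|x|\,\nu(dy)}{\sqrt{|x|^2+y^2}} .\tag{A.7}$$

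The right side is at most $1$, does not depend on $z$, and tends to $0$ with $|x|$. For large $|\zeta|$ it is smaller than $|\zeta x+\Delta_0|$ on the imaginary axis and on large semicircles.

Rouché's theorem gives no zero for small $z$ and exactly one for large $z$. By (A.6) and (A.7), the count is constant on $z<1$ and on $z>1$. The single zero is real by conjugation symmetry.

*Locating the zero.* For $x>0$,

$$\partial_zH_z(x)=-1-z^{-2}-2\tau(R_xTG^2)<0 .\tag{A.8}$$

Moreover $H_z(x)>0$ for $z<1$, and $H_z(x)\to-\infty$ as $z\to\infty$. So there is a unique $z(x)\ge1$ with $H_{z(x)}(x)=0$, and it is real-analytic in $x$.

The right side of (8) is also real-analytic on $(0,\infty)$. It therefore suffices to prove (8) with $z=z(x)$ for large $x$.

Continue (A.5) and (6) analytically to large real $x$, so that $s^2=-x^2$. Then $m$ is small, and $q=r(x)-(1-m)/x$ is small. The other two roots of the cubic are $m_+=m_+(x)$ and some $m_-<m_+$. They satisfy
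$$m_++m_-=1+\alpha_{\rm S}+\alpha_{\rm T}-m,\qquad m_+m_-=\alpha_{\rm S}\alpha_{\rm T}/m .$$
Using $x^2=(1-m)(\alpha_{\rm S}-m)(1-\alpha_{\rm T}/m)$, we obtain

$$4x^2+(\Delta+1-m)^2-4(\alpha_{\rm S}-m)(1-m)=(m_+-m_-)^2 .$$

Thus $H_z(x)H_z(-x)=(\kappa+q)^2-(m_+-m_-)^2/x^2$. At $z=z(x)$ this vanishes and $\kappa+q>0$. Hence

$$\kappa=\frac{m_+-m_-}{x}-q=\frac{2m_+-\alpha_{\rm S}-\alpha_{\rm T}}x-r(x),$$

which is (8). For $z>1$, equation (8) is consequently equivalent to $H_z(x)=0$, so its solution is unique. ∎

**Proof of Theorem 3.2.** Divide $H_z$ by $(x-x_z)/(x+x_z)$. If $\Delta>0$, also multiply by $x/(x+1)$. By Lemma A.2, (A.6) and (A.7), the result is continuous, bounded and bounded away from zero on the closed half-plane.

Its log-modulus is therefore the Poisson integral of its boundary values. The same is true of $\log|x/(x+1)|$. Hence, for $x>0$,

$$\log|H_z(x)|=\frac1\pi\int_0^\infty\frac{x\log\Phi_z(s)}{x^2+s^2}\,ds+\log\left|\frac{x-x_z}{x+x_z}\right| .\tag{A.9}$$

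By its definition, $H_z(x)=\zeta+(1+\Delta-2zg(z))/x+O(x^{-2})$. Subtract $\log|\zeta|$ from (A.9), multiply by $x$, and let $x\to\infty$. The function $\log(\Phi_z/\zeta^2)$ is integrable, so

$$\frac{1+\Delta-2zg(z)}{\zeta}=\frac1\pi\int_0^\infty\log\frac{\Phi_z(s)}{\zeta^2}\,ds-2x_z .$$

This is (9). ∎

**Proof of Theorem 3.3.** Exchanging the samples preserves $\tau$ and $Y$ and inverts $T$. So $\mu$ is invariant under inversion, and $H_1\equiv0$. The identity $\Phi_1=0$ and equation (6) give

$$\Phi_z=(\kappa-2)(\kappa+2+2q),\qquad(2+q)^2=\frac{(2\alpha-m)^2-m}{(\alpha-m)^2},\qquad s=(\alpha-m)\sqrt{\frac{1-m}m}.\tag{A.10}$$

Averaging $(t-z)/(t+z)$ with its value at $1/t$ gives $\zeta/(t+1/t+\kappa)$. Since $\zeta^2=(\kappa-2)(\kappa+2)$, formula (9) becomes

$$\int\frac{\mu(dt)}{t+1/t+\kappa}=\frac1\pi\int_0^\infty\log\Big(1+\frac{2q(s)}{\kappa+2}\Big)ds=\frac1\pi\int_0^\infty\!\!\int_2^{2+2q(s)}\frac{da}{a+\kappa}\,ds .\tag{A.11}$$

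The function $q$ decreases strictly to $0$. By uniqueness of Stieltjes transforms, $t+1/t$ has density $s/\pi$ at the point $2+2q(s)$. Equivalently, $u$ has density $4s/\pi$ at $u=1+q(s)/2$.

With $\omega=\alpha-m$, the middle identity in (A.10) reads
$$(4u^2-1)\omega^2-(2\alpha+1)\omega-\alpha(\alpha-1)=0 .$$
Its positive root, inserted in the last identity of (A.10), gives the stated density. The upper endpoint corresponds to $m=1$, where $u=c^2$.

For the extreme eigenvalues we use the coupling of Collins and Male (2014). Let $\varphi$ be the continuous increasing map that carries the semicircle law to the limiting law of $W_k$, extended by constants. By orthogonal invariance and (F1), there are independent GOE matrices $O_k$ with $\|W_k-\varphi(O_k)\|\to0$.

Fact (F3) and polynomial approximation show that $\|T\|$ and $\|T^{-1}\|$ converge to the norms of their free limits. The limiting trace is faithful, so these norms are determined by the support $[t_-,t_+]$ of $\mu$. ∎

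### A.3. Proofs of Section 4

**Proof of Theorem 4.1.** Put $K=TW_{\rm T}^+T$. By (5),

$$\mathcal R(\lambda)=z^2\delta^\top G^2\delta+\frac{z^2\sigma_{\rm S}^2}d\operatorname{Tr}(G^2W_{\rm S}^{-1})+\frac{\sigma_{\rm T}^2}d\operatorname{Tr}(G^2K)+o(1).$$

Orthogonal invariance and concentration on the sphere give $\delta^\top G^2\delta\to B\tau(G^2)=-Bg'(z)$. It remains to compute $v_{\rm S}=\tau(G^2W_{\rm S}^{-1})$ and $v_{\rm T}=\tau(G^2K)$.

Let $\tilde Y=W_{\rm S}^{1/2}TW_{\rm S}^{1/2}$. The matrix $W_{\rm S}^{1/2}KW_{\rm S}^{1/2}$ is the orthogonal projection onto the range of $\tilde Y$, while
$$W_{\rm S}^{1/2}TR_xW_{\rm S}^{1/2}=\tilde Y(\tilde Y+x)^{-1}.$$
The normalized rank of $\tilde Y$ tends to $1-\nu_0=\nu((0,\infty))$. So the normalized trace norm of $K-TR_x$ vanishes as $d\to\infty$ and then $x\downarrow0$. Traces involving $K$ therefore converge, and (A.8) gives

$$\lim_{x\downarrow0}\partial_zH_z(x)=-1-z^{-2}-2v_{\rm T}.\tag{A.12}$$

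*The case $\Delta=0$.* Here $K=W_{\rm S}^{-1}$, so $v_{\rm S}=v_{\rm T}$. Since $H_z$ has no zeros, it has the sign of $1-z$ on $[0,\infty)$. By (A.10),
$$H_z(0)=\xi\sqrt{\xi^2+4c^2},\qquad \xi=(1-z)/\sqrt z .$$
Differentiating and applying (A.12) gives the stated formula.

*The case $\Delta>0$.* By (A.7), $xH_z(x)\to\Delta_0$ as $x\to0$. Differentiate (A.9) in $z$, which (A.6) justifies. Then divide by $x$ and let $x\downarrow0$. Monotone convergence gives

$$\lim_{x\downarrow0}\partial_zH_z(x)=\Delta_0\left[\frac{2(1-z^{-2})}\pi\int_0^\infty\frac{\kappa+q}{s^2\Phi_z}\,ds-2\cdot\mathbf 1_{z>1}\frac d{dz}\frac1{x_z}\right].$$

Together with (A.12), this determines $v_{\rm T}$.

For $v_{\rm S}$, let $P_0=I-W_{\rm S}K$. This is the spectral projection of $P$ at $0$. It satisfies $TP_0=0$ and $\tau(P_0)=\nu_0$, and its derivative contains only $E^\top$ terms.

Apply (A.3) to $F=P_0GW_{\rm S}^{-1}$. Since $\partial_EW_{\rm S}^{-1}=EW_{\rm S}^{-1}+W_{\rm S}^{-1}E^\top$, the $E$ term of $\partial_EF$ is $(P_0G)E(zGW_{\rm S}^{-1})$. Moreover
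$$\tau(FW_{\rm T})=0,\qquad\tau(FW_{\rm S})=\tau(P_0G)=\nu_0/z,\qquad\tau(F)=\tau(GW_{\rm S}^{-1})-\tau(GK).$$
Therefore $\Delta_0\tau(GW_{\rm S}^{-1})=\Delta\tau(GK)+\nu_0/z$. Differentiating in $z$ gives $v_{\rm S}$. ∎

**Proof of Corollary 4.2.** At $z=1$ we have $v_{\rm S}=v_{\rm T}=c-1$. Also $\tau(G^2)=\tau(G)-\tau(TG^2)=\frac12-\mathcal I$, where $\mathcal I$ is the value of (A.11) at $\kappa=2$.

Let $a_\pm>\alpha$ be the two roots of $(2\alpha-m)^2=m$. By (A.10) and integration by parts,

$$\mathcal I=\frac1{2\pi}\int_0^1(\alpha-m)\sqrt{\frac{1-m}m}\left[\frac2{\alpha-m}-\sum_\pm\frac1{a_\pm-m}\right]dm .$$

For $a>1$ we have
$$\int_0^1\sqrt{\tfrac{1-m}m}\,dm=\frac\pi2,\qquad\int_0^1\sqrt{\tfrac{1-m}m}\,\frac{dm}{a-m}=\pi\big(1-\sqrt{1-1/a}\big).$$
Hence $\tau(G^2)=\Xi/2-\alpha$, where $\Xi=\sum_\pm(a_\pm-\alpha)\sqrt{1-1/a_\pm}$. Finally, $a_++a_-=4\alpha+1$ and $a_+a_-=4\alpha^2$ give
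$$\Xi^2=2\alpha^2+5\alpha-\tfrac14+2\sqrt{\alpha(\alpha-1)^3}.\qquad∎$$

**Proof of Corollary 4.3.** A convex combination has conditional risk $\lambda^2\operatorname{Tr}C_{\rm S}+(1-\lambda)^2V$, where $V=\sigma_{\rm T}^2\operatorname{Tr}(W_{\rm T}^{-1})/d$. At aspect ratio one the Marchenko–Pastur law has infinite inverse moment, so $V\to\infty$. The minimum over $\lambda$ thus converges to $\lim\operatorname{Tr}C_{\rm S}=B+\sigma_{\rm S}^2/(\alpha_{\rm S}-1)$.

As $z\to\infty$, the risk $\mathcal R_\infty$ equals this limit minus
$$\frac2z\big(B\tau(T)+\sigma_{\rm S}^2\tau(TW_{\rm S}^{-1})\big)+O(z^{-2}).$$
The coefficient is positive, which proves strict improvement.

Finally, $T^2\succeq W_{\rm T}/\|W_{\rm S}\|$, and the limiting law of $W_{\rm T}^{1/2}$ has a bounded density. Hence $\tau(G^2)$, $v_{\rm S}$ and $v_{\rm T}$ are all $O(1/z)$. Taking $z=B^{-1/2}$ gives $\mathcal R_\infty=O(\sqrt B)$. ∎

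### A.4. Proofs of Section 5

**Lemma A.3 (Chain representation).** *Define $L_n$ by letting $x^\top L_nx$ be the minimum of*

$$\sum_{j=0}^{n-1}\Big[(v_j-v_{j+1})^\top S^{-1}(v_j-v_{j+1})+\tfrac14(v_j+v_{j+1})^\top\widehat\Sigma(v_j+v_{j+1})\Big]$$

*over sequences with $v_0=x$ and $v_n=0$. If the eigenvalues of $S$ and $\widehat\Sigma$ lie in a fixed compact subset of $(0,\infty)$, then $\|L_n-L\|\le C'\vartheta^n$ for constants $C'$ and $\vartheta<1$.*

*Proof.* Since $\widehat\Sigma=LSL$, the $j$th summand equals

$$\big\|S^{-1/2}\big[v_j-v_{j+1}-\tfrac12SL(v_j+v_{j+1})\big]\big\|^2+v_j^\top Lv_j-v_{j+1}^\top Lv_{j+1}.$$

Telescoping gives $L_n\succeq L$. Now choose $v_{j+1}=(2+SL)^{-1}(2-SL)v_j$ for $j\le n-2$. Every square except the last vanishes, and the last decays geometrically in $n$. ∎

**Proof of Theorem 5.1.** *Step 1: the fixed point.* Let $\mathcal F(Q)$ be the right side of the second line of (10). Since $\|Dv\|^2+4\|Av\|^2\ge2\|v\|^2$, the operator $\mathbf H(Q)$ is bounded below for bounded $Q\succeq I$.

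The map $\mathcal F$ is monotone. It also satisfies
$$\mathcal F(Q)\preceq I+\gamma Q,\qquad \mathcal F(tQ)-I\preceq t(\mathcal F(Q)-I)\quad(t\ge1).$$
The first inequality holds because the operator inside $\operatorname{Tr}_p$ is at most $Q\otimes I_p$. The second holds because $\mathbf H(tQ)\succeq\mathbf H(Q)/t$.

So $\mathcal F$ preserves $\mathcal K=\{I\preceq Q\preceq2/(1-\gamma)\}$, and every bounded solution lies in $\mathcal K$. If $Q_1,Q_2\in\mathcal K$ and $Q_1\preceq tQ_2$ with $t\ge1$, then

$$\mathcal F(Q_1)\preceq t\mathcal F(Q_2)-(t-1)I\preceq\Big(1+\tfrac{1+\gamma}2(t-1)\Big)\mathcal F(Q_2).\tag{A.13}$$

This gives existence, uniqueness and geometric convergence. It also shows that any $Q'\in\mathcal K$ with $\|Q'-\mathcal F(Q')\|\le\epsilon$ lies within $O(\epsilon)$ of the solution.

All these statements hold, with the same constants, for the chain truncated by $v_n=0$. Let $\mathcal G_n$ denote its deterministic equivalent.

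*Step 2: a chain of fixed length.* In this step constants may depend on $n$ and $k$. Let $\xi_1,\dots,\xi_N$ be the samples, and put
$$U_i=A^*\otimes\xi_i/\sqrt N,\qquad\mathbf H_0=JZJ^*+D^*D\otimes S^{-1},\qquad\mathbf G=\Big(\mathbf H_0+\sum_iU_iU_i^*\Big)^{-1}.$$
The truncated $D$ is invertible, so $\|\mathbf G\|=O(1)$. The Schur complement formula gives $J^*\mathbf GJ=(I_k\otimes L_n+Z)^{-1}$.

Let $\mathbf G_i$ omit sample $i$, and put $Q_i=I+U_i^*\mathbf G_iU_i$. Then
$$\mathbf GU_i=\mathbf G_iU_iQ_i^{-1},\qquad \mathbf G_i-\mathbf G=\mathbf G_iU_iQ_i^{-1}U_i^*\mathbf G_i .$$
For a unit vector $u$, the quantity $\|U_i^*\mathbf G_iu\|$ is $O(N^{-1/2})$ in every $L^r$. So $u^*(\mathbf G-\mathbf G_i)v=O(1/N)$ in $L^2$. The Efron–Stein inequality then gives $\operatorname{Var}(u^*\mathbf Gv)=O(1/N)$.

Define
$$Q'=I+N^{-1}\operatorname{Tr}_p\big[(A\otimes\Sigma^{1/2})\,\mathbb E\mathbf G\,(A^*\otimes\Sigma^{1/2})\big].$$
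The preceding bounds and the variance formula for Gaussian quadratic forms give $Q_i=Q'+O(N^{-1/2})$ in $L^2$. With $\mathbf G'=\mathbf H(Q')^{-1}$, it follows that

$$\mathbb E\,u^*\mathbf GU_iU_i^*\mathbf G'v=N^{-1}u^*\,\mathbb E\mathbf G\,(A^*Q'^{-1}A\otimes\Sigma)\,\mathbf G'v+O(N^{-3/2}).$$

Summing over $i$ in the resolvent identity gives $\|\mathbb E\mathbf G-\mathbf G'\|=O(N^{-1/2})$. Hence $Q'=\mathcal F(Q')+O(N^{-1/2})$. This forces $Q'\in\mathcal K$ for large $N$, and Step 1 yields

$$u^*\big[(I_k\otimes L_n+Z)^{-1}-\mathcal G_n(Z)\big]v=O(N^{-1/2})\quad\text{in }L^2 .\tag{A.14}$$

*Step 3: removing the truncation.* Fix $p,N,S,\Sigma,Z$. Extend the truncated $\mathbf H$ and $Q$ by the identity, and the truncated $D$ and $A$ by zero. Inverses of uniformly positive, strongly convergent operators converge strongly. So each fixed iterate of the truncated equation converges strongly to the corresponding iterate of (10). Since (A.13) is uniform in $n$, we get $\mathcal G_n(Z)\to\mathcal G(Z)$.

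To make this uniform in $p$, we amplify the instance. Tensor $S,\Sigma,Z$ with $I_\ell$ and replace $N$ by $\ell N$. This leaves the equation for $Q$ unchanged.

Let $\ell\to\infty$ in (A.14) for two lengths $n\le n'$. Lemma A.3 and (F1) give $\|\mathcal G_n-\mathcal G_{n'}\|\le C''\vartheta^n$, with constants independent of $p$. The same bound follows for $\|\mathcal G_n-\mathcal G\|$.

Finally, combine this bound with (A.14) and Lemma A.3 along the original sequence. Let $p\to\infty$ and then $n\to\infty$. ∎

**Proof of Corollary 5.2.** Since $L\succeq0$, the map $Z\mapsto(I_2\otimes L+Z)^{-1}$ is holomorphic and bounded by $2/z$ on $\|Z-z\|<z/2$. Amplify a fixed instance as in Step 3. Theorem 5.1 gives convergence at Hermitian $Z$, and these form a uniqueness set for holomorphic functions. By Montel's theorem, $\mathcal G$ extends to the ball with the same bound.

At the matrix $Z$ in the statement, block inversion gives
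$$\big[(I_2\otimes L+Z)^{-1}\big]_{12}=a'(M_\lambda+\eta+b\Sigma)^{-1}.$$
Because $M_\lambda\succeq\lambda^2/C$, the function $\hat f(\eta,b)=e^\top(M_\lambda+\eta+b\Sigma)^{-1}e$ is holomorphic and uniformly bounded on a fixed domain $\{\operatorname{Re}\eta>-\epsilon,\ |b|<\epsilon\}$. Amplification shows that $f$ extends to this domain with the same bound.

Now return to the original sequence. Restrict $Z-z$ to the complex span of the Hermitian and skew-Hermitian parts of its three coefficient matrices. Theorem 5.1 and Montel's theorem, applied along almost surely convergent subsequences, give $\hat f-f\to0$ in probability near the origin. A second application gives local uniform convergence on the whole domain, together with all derivatives.

With probability tending to one, $\hat f(\eta,0)\ge(\|M_\lambda\|+\eta)^{-1}$ is bounded below on compact sets. The identity $w_{\lambda,\eta}^\top\Sigma w_{\lambda,\eta}=\partial_b(1/\hat f)(\eta,0)$ completes the proof. ∎

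### A.5. Proof of Section 6

**Proof of Proposition 6.1.** For the first claim, (5) is a positive multiple of $\operatorname{Tr}[A_\lambda^{-2}(\lambda^2C_{\rm S}+(1-\lambda)^2C_{\rm T})]$. Since $L\succeq0$,
$$A_\lambda^{-2}\succeq(|\lambda|+|1-\lambda|L)^{-2}.$$
Dividing both weights by $|\lambda|+|1-\lambda|$ leaves the resulting trace unchanged and turns it into $\mathcal R(\lambda')$.

For the second claim, put $u=(1-\lambda)/\lambda$ and write $\mathcal R=\phi(u)+\sigma_{\rm T}^2\psi(u)$, where $\phi$ is the $C_{\rm S}$ part of (5). Then $\phi'(0)=-2\operatorname{Tr}(\Sigma_XLC_{\rm S})>0$ and $\psi(u)=O(u^2)$.

Choose $u_0>0$ such that $\phi\ge\phi(0)$ on $[0,u_0]$. Since $L$ is invertible, $\psi$ is bounded away from zero on $[u_0,\infty]$. For large $\sigma_{\rm T}$, the best interpolating expert is therefore $u=0$. The risk has positive derivative there, so a small negative $u$, which corresponds to $\lambda>1$, does strictly better. ∎
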